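# On the Minimum Latency of Wireless Gradient Exchange When Transmitters Do Not Know the Current Phases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ learning nodes placed uniformly at random in a disk of radius $R$. Each must deliver its gradient to all nodes within distance $Rn^{-\beta}$, where $\beta\in(0,\frac12)$. Naderializadeh showed that link scheduling achieves a latency of $O(n^{2-3\beta}/(\beta\log n))$ per gradient bit. We determine how far arbitrary coding and cooperation can reduce this latency. We keep the same path-loss law, and assume long gradients and independent uniform channel phases that are revealed to all nodes after each slot. For path-loss exponent $\alpha=2$, the minimum latency is $\Theta(n^{1-2\beta})$ with high probability. Thus the nodes can collect their neighbors' gradients only at a bounded rate, although every link has polynomially large SNR. For $\alpha>2$ we find the leading constant: the minimum latency is asymptotic to $2n^{1-2\beta}/((\alpha-2)(1-2\beta)\log_2 n)$. The lower bounds rest on an entropy comparison between two groups of receivers with different channel statistics.

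## I. Introduction

In decentralized learning, devices keep their data and repeatedly share gradients with their neighbors. On a wireless medium these exchanges interfere, and their duration can determine the duration of training.

In [1], this delay is analyzed for $n$ random nodes with exchange distance $Rn^{-\beta}$, so that a typical node has $\Delta=n^{1-2\beta}$ neighbors. Scheduling sets of links on which treating interference as noise is nearly optimal gives a latency of $O(n^{2-3\beta}/(\beta\log n))$. The bound is illustrated in free space, $\alpha=2$. No lower bound is given.

Several other works bear on the question. In [2], [3], the same traffic is studied as *local broadcast*. For $\alpha>2$, [3] achieves $O(\Delta+\log^2 n)$ slots when nodes can measure received power. There, an $\Omega(\Delta)$ bound follows from the fixed packet rate, and it does not apply to general codes. In [4]–[6], general codes are considered under phase fading. The outer bound of [5] gives a latency of $\Omega(\Delta/\log n)$ for our traffic, which is the best earlier lower bound we know for arbitrary codes. In [7], a ceiling on the gain from cooperation is derived from the receivers' uncertainty about the channel. Our receivers learn the channel for free.

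Converses that exploit the transmitters' uncertainty are known for broadcast channels. In [8], [9], outputs and messages are pooled over nested sets of receivers, whose channels must be identically distributed. In [10], the aligned-images method compares receivers with different statistics, with a loss of order $\log\log\mathsf{SNR}$. Neither directly settles our problem. Path loss makes the receivers very different, and in free space a loss of $\log\log n$ per receiver would exceed the rate we want to bound.

In this paper, we assume independent phase fading whose current value is unknown to the transmitters. We prove that in free space every scheme has latency $\Omega(\Delta)$, and that this order is achievable. For $\alpha>2$, we prove that the minimum latency is $(1+o(1))\Delta/((\frac\alpha2-1)\log_2\Delta)$.

Our converse uses the nested receivers of [8] and the pairwise alignment estimate behind [10]. Its new step is to compare two large groups of receivers through one lossy description of the transmitted vector, so that the logarithmic costs are shared by the whole group. Our achievable scheme combines grid routing [11] with two-phase cooperative multicast in the spirit of [12].

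## II. System Model

We rescale distances so that $R=1$. Nodes $1,\dots,n$ have independent uniform positions $u_i$ in the unit disk, known to all, and $D_{ij}=|u_i-u_j|$. Put
$$r=n^{-\beta},\qquad \Delta=nr^2 .$$
Distinct nodes are *neighbors* if $D_{ij}\le r$. Node $i$ holds a quantized gradient $W_i$, and the $W_i$ are independent and uniform on $\{0,1\}^k$. Every node must recover the gradient of each of its neighbors.

Logarithms are natural unless a base is shown. The positive constants $c,C$ may change from line to line and depend only on $\alpha$, $\beta$ and the parameter $\gamma$ below. We always take $n$ large.

### A. Wireless Communication Model

The power gains are those of [1]: $g_{ij}=\gamma D_{ij}^{-\alpha}$ for $i\ne j$, with fixed $\gamma>0$ and $\alpha\ge2$. Set $g_{jj}=0$. Phases are not specified in [1], and we use the phase-fading law of [4]. In slot $t$, node $j$ receives
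$$Y_j(t)=\sum_i\sqrt{g_{ij}}\,H_{ij}(t)X_i(t)+Z_j(t).\tag{1}$$
The $H_{ij}(t)$ are uniform on the unit circle, the $Z_j(t)$ are $\mathcal{CN}(0,1)$, and all of these variables are independent.

A *scheme* uses $T$ slots and shared randomness $\Omega$. The input $X_i(t)$ is any function of $(\Omega,W_i,Y_i^{t-1},H^{t-1})$, subject to
$$\frac1T\sum_t\mathbb E|X_i(t)|^2\le1 .$$
Here $H^{t-1}$ contains all past phases in the network. Node $j$ decodes from $(\Omega,W_j,Y_j^T,H^T)$. This permits power control, relaying, network coding, interference cancellation and full-duplex operation.

Let $P_e$ be the probability that some node decodes incorrectly. For a fixed placement, the *minimum normalized latency* $\delta^*$ is the infimum of $\limsup T/k$ over sequences of schemes with $k\to\infty$ and $P_e\to0$.

## III. Forming the Receiver Groups

The converse tests a scheme on random groups of receivers with disjoint neighborhoods. Define
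$$\kappa=\begin{cases}\lceil n^{\beta/2}\rceil,&\alpha=2,\\ \lceil e^{\sqrt{\log n}}\rceil,&\alpha>2,\end{cases}\qquad K=\kappa^2,\qquad \rho=4\kappa r .$$
If $\alpha=2$, let $L$ be the largest integer with $2^L\rho\le1$, so that $L\ge c\log n$. If $\alpha>2$, let $L=0$.

Divide the square of side $2^L\rho$ centered at the origin into $M=4^L$ *boxes* $Q$, with side $\rho$ and centers $z_Q$. Divide each box into $K$ squares of side $4r$. The concentric square of side $r$ inside each of these is a *cell*. Different cells are at least $3r$ apart, so nodes in different cells are not neighbors and have no common neighbor.

Call a node *separated* if no other node lies within distance $n^{-1/2}$ of it. The following standard facts are proved in Appendix A.

**Lemma 1.** *With probability tending to one, the following hold, with uniform $o(1)$ terms.*

1. *Each set in a prescribed family of $n^{O(1)}$ subsets of the disk, all of area at least $c\log^2 n/n$, contains $1+o(1)$ times its expected number of nodes.*
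2. *All nodes have at most $(1+o(1))\Delta$ neighbors, and all nodes in the boxes have at least $d=(1-o(1))\Delta$ neighbors.*
3. *Every cell contains at least $c\Delta$ separated nodes.*

We fix such a placement from now on. In each box, order the $K$ cells uniformly at random, and pick a uniformly random separated node from each cell. These choices are independent of each other and of the scheme. Let $A_b$ consist of the nodes picked from the first $b$ cells of every box. For $2b\le K$, let $A_b'=A_{2b}\setminus A_b$. Both groups have $bM$ nodes.

We bound the gains into a box using two weight vectors:
$$q_Q(i)=\gamma\,(|u_i-z_Q|+\rho)^{-\alpha},$$
$$p_Q(i)=3^\alpha q_Q(i)+C_0\lambda\rho^{-\alpha}\,\mathbf 1\{|u_i-z_Q|\le2\rho\}.$$
Here $C_0$ is a large constant, $\lambda=\log n$ if $\alpha=2$, and $\lambda=(n\rho^2)^{\alpha/2-1}$ if $\alpha>2$. For a weight vector $q$, write $\|x\|_q^2=\sum_i q(i)|x_i|^2$.

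**Lemma 2.** *(a) If node $j$ lies in $Q$ and $i\neq j$, then $g_{ij}\ge q_Q(i)$.*

*(b) For $2b\le K$ and all $i$ and $Q$,*
$$\mathbb E\Big[\sum_{j\in A_b'\cap Q}g_{ij}\;\Big|\;A_b\Big]\le b\,p_Q(i).$$

*(c) For every $x\in\mathbb C^n$,*
$$\sum_Q\log(1+\|x\|_{p_Q}^2)\le\sum_Q\log(1+\|x\|_{q_Q}^2)+M\Lambda,\tag{2}$$
*where $\Lambda=C$ if $\alpha=2$, and $\Lambda=(\frac\alpha2-1)\log\Delta+C\sqrt{\log n}$ if $\alpha>2$.*

*Proof.* Part (a) is the triangle inequality.

For (b), suppose first that $|u_i-z_Q|>2\rho$. Then every $j$ in $Q$ has $D_{ij}\ge(|u_i-z_Q|+\rho)/3$, so $g_{ij}\le3^\alpha q_Q(i)$.

For the remaining $i$, note that every separated node $j\ne i$ is farther than $n^{-1/2}$ from $u_i$. By disk packing, at most $9nt^2$ of these nodes lie within any distance $t\ge n^{-1/2}$. Summing over dyadic values of $t$ gives
$$\sum_{j\text{ separated}}g_{ij}\le\begin{cases}Cn\log n,&\alpha=2,\\ Cn^{\alpha/2},&\alpha>2.\end{cases}$$
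In both cases the bound equals $C\lambda n\rho^{2-\alpha}$. Given $A_b$, a separated node belongs to $A_b'$ with probability at most
$$\frac{b}{K-b}\cdot\frac1{c\Delta}\le\frac{Cb}{n\rho^2}.$$
Multiplying the two bounds proves (b).

For (c) with $\alpha>2$, it suffices to note that $p_Q\le C\lambda q_Q$ and $n\rho^2=16K\Delta$.

Now let $\alpha=2$. For a planar set $E$, put $\mu(E)=\sum_{u_i\in E}|x_i|^2$. Writing $B(z,t)$ for a closed disk, define
$$f_0(Q)=\frac{\mu(B(z_Q,2\rho))}{\rho^2},\qquad f_l(Q)=\frac{\mu(B(z_Q,2^{l+2}\rho))}{(2^l\rho)^2}\quad(1\le l\le L).$$
Summing a geometric series for each node shows that $\sum_{l=1}^Lf_l(Q)\le C\|x\|_{q_Q}^2$. With the convention $0/0=0$, the inequality of arithmetic and harmonic means gives
$$\frac{1+\|x\|_{p_Q}^2}{1+\|x\|_{q_Q}^2}\le9+\frac{Cf_0(Q)\log n}{\sum_{l=1}^L f_l(Q)}\le9+\frac{C\log n}{L^2}\sum_{l=1}^L\frac{f_0(Q)}{f_l(Q)}.\tag{3}$$

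Fix $l$ and partition the boxes into $2^l\times2^l$ blocks. For one block, let $E$ be the union of its disks $B(z_Q,2\rho)$. Each point lies in at most 25 of these disks, and $E\subset B(z_Q,2^{l+2}\rho)$ for every $Q$ in the block. Hence $f_0/f_l$ sums to at most $25\cdot4^l$ over the block, and to at most $25M$ over all boxes.

The average of (3) over $Q$ is therefore at most $9+C(\log n)/L\le C$. Concavity of the logarithm gives (2). ∎

## IV. Main Result

**Theorem 1.** *Fix $\beta\in(0,\frac12)$, $\gamma>0$ and $\alpha\ge2$. In the model of Section II, the following hold with probability tending to one over the placement.*

*If $\alpha=2$, then*
$$c\,n^{1-2\beta}\le\delta^*\le(1+o(1))\,\frac{n^{1-2\beta}}{\log_2\frac1{2\beta}}.\tag{4}$$

*If $\alpha>2$, then*
$$\delta^*=(1+o(1))\,\frac{2\,n^{1-2\beta}}{(\alpha-2)(1-2\beta)\log_2n}.\tag{5}$$

*The upper bounds are achieved by a half-duplex scheme in which transmitters use no phase information and each receiver uses only its incoming phases.*

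In this model, the bound of [1] can thus be improved by a factor of order $n^{1-\beta}/\log n$ in free space and $n^{1-\beta}$ for $\alpha>2$, and by no more. As in local broadcast, the polynomial saving comes from denser spatial reuse and from serving many neighbors with one transmission. We do not determine the constant in (4).

**Remark 1.** Our scheme works for every phase sequence known to the receivers, including a constant one. A scheme that is reliable uniformly over all phase sequences is also reliable under (1). Hence (4) and (5) also describe the best such scheme whose transmitters, like those of [1], rely on path loss alone.

**Remark 2.** The lower bound in (4) fails if the current phases are known. In that case, ergodic interference alignment lets any disjoint pairs $(i,j)$ communicate simultaneously at rates $\frac12\log_2(1+2g_{ij})$; see [13] and [5, Theorem 3]. The neighbor graph splits into $O(\Delta)$ matchings, and each of its links has $g_{ij}\ge\gamma n^{\alpha\beta}$. This gives latency $O(\Delta/\log n)$. In free space, a one-slot delay in learning the phases therefore costs a factor $\Omega(\log n)$. No converse that also covers current phase knowledge can prove (4).

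**Remark 3.** Apart from the power constraint, the converse uses only one property of the encoders: $(H(t),Z(t))$ is jointly independent of $X(t)$, the gradients and the past. It therefore holds even if all inputs are chosen by a controller that knows every gradient and every past output.

## V. Converse

We first compare the two receiver groups in a single slot. We need the following estimate, proved in Appendix B.

**Lemma 3.** *Let $H_1,\dots,H_n$ be independent and uniform on the unit circle, and let $a\in\mathbb C^n$. Let $\tau$ be the sum of the $|a_i|^2$ with the seven largest terms omitted. Then, for every $z\in\mathbb C$,*
$$\mathbb E\exp\Big(-\Big|z+\sum_ia_iH_i\Big|^2\Big)\le\frac{C}{1+\tau}.$$

The next lemma is the main step. The input $X$ and the side information $F$ may depend arbitrarily on the first group.

**Lemma 4.** *Let $2b\le K$. Fix a value $A$ of $A_b$, and let $A'$ have the conditional law of $A_b'$. Consider one use of (1), where $\mathbb E\|X\|^2<\infty$ and $(X,F)$, $H$, $Z$, $A'$ are independent. Then*
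$$\mathbb E_{A'}\,I(X;Y_{A'}|F,H)\le I(X;Y_A|F,H)+bM(\Lambda+C)+CM\,\Xi,\tag{6}$$
*where $\Xi=\log(n+\mathbb E\|X\|^2)$.*

*Proof.* Since $\Xi$ is concave in $\mathbb E\|X\|^2$, we may condition on $F$ and then omit it. Let $P$ be the law of $X$. For $v\in\mathbb C^n$, let $\tau_Q(v)$ be the sum of the terms $q_Q(i)|v_i|^2$ with the *eight* largest omitted. Define
$$\ell(v)=\sum_Q\log(1+\tau_Q(v)),\qquad \zeta(x)=\int e^{-b\ell(x-x')}P(dx'),\qquad\Psi=-\mathbb E\log\zeta(X).$$

*Step 1: a lower bound for the first group.* The conditional density of $Y_A$ given $H$, evaluated at the actual output, is
$$\pi^{-bM}\int\prod_{j\in A}\exp\Big(-\Big|Z_j+\sum_i\sqrt{g_{ij}}H_{ij}(X_i-x_i')\Big|^2\Big)P(dx').$$
For fixed $X$ and $x'$, the factors are independent. By Lemmas 2(a) and 3, a factor with $j\in Q$ has mean at most $C/(1+\tau_Q(X-x'))$. The eighth omitted term accounts for $i=j$.

The mean of the density over $(H,Z)$ is thus at most $C^{bM}\zeta(X)$. Jensen's inequality gives $h(Y_A|H)\ge\Psi-CbM$. Subtracting the noise entropy,
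$$I(X;Y_A|H)\ge\Psi-CbM.\tag{7}$$

*Step 2: a lossy description of the input.* Given $X=x$, draw $\hat X$ independently of $(H,Z,A')$ from the law
$$P_x(dx')=\frac{e^{-b\ell(x-x')}}{\zeta(x)}\,P(dx').$$
This is the exponential test channel of rate–distortion theory [14]. Taking the expected logarithm of its density gives
$$\Psi=\mathbb E\,D(P_X\|P)+b\,\mathbb E\ell(X-\hat X)\ge I(X;\hat X)+b\,\mathbb E\ell(X-\hat X),\tag{8}$$
where $P_X$ means $P_x$ at $x=X$.

Jensen's inequality also gives $-\log\zeta(x)\le b\int\ell(x-x')P(dx')$. Since $q_Q\le\gamma\rho^{-\alpha}\le n^C$, it follows that $\Psi\le CbM\Xi$. In particular,
$$\mathbb E\ell(X-\hat X)\le CM\Xi.\tag{9}$$

*Step 3: restoring the omitted coordinates.* For each box, list the eight indices omitted in $\tau_Q(X-\hat X)$, breaking ties by index. Put $\eta=(n\gamma\rho^{-\alpha})^{-1/2}$. If $i$ is listed for some box, let $\tilde X_i$ be $X_i$ rounded to the square lattice of spacing $\eta$. Otherwise let $\tilde X_i=\hat X_i$.

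The rounding errors contribute at most 1 to each squared $q_Q$-norm, so
$$\|X-\tilde X\|_{q_Q}^2\le\tau_Q(X-\hat X)+1 .$$
Define the integers $\sigma_Q=\lceil\log(1+\|X-\tilde X\|_{p_Q}^2)\rceil$. By (2),
$$\sum_Q\sigma_Q\le\ell(X-\hat X)+M(\Lambda+2).\tag{10}$$

Let $V$ consist of the $8M$ listed indices, their rounded values, and all the $\sigma_Q$. Then $\tilde X$ is a function of $(\hat X,V)$. We bound the entropy $\mathbb H(V)$ term by term.

- Each index has entropy at most $\log n$.
- Each rounded value, divided by $\eta$, is a point of $\mathbb Z^2$ of norm at most $1+\|X\|/\eta$. Its entropy is at most $C+\log(1+\mathbb E\|X\|^2/\eta^2)\le C\Xi$.
- Comparison with the geometric law gives $\mathbb H(\sigma_Q)\le(1+\mathbb E\sigma_Q)\log2$.

Using (9), (10) and $\Lambda\le C\log n$, we obtain
$$\mathbb H(V)\le CM\Xi.\tag{11}$$

*Step 4: an upper bound for the second group.* For each value of $A'$, the chain rule gives
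$$I(X;Y_{A'}|H)\le I(X;\hat X)+\mathbb H(V)+I(X;Y_{A'}|\hat X,V,H).\tag{12}$$
Given $(\hat X,V,H)$, we can subtract the contribution of $\tilde X$ from $Y_j$, leaving
$$\tilde Y_j=\sum_i\sqrt{g_{ij}}H_{ij}(X_i-\tilde X_i)+Z_j .$$
For $j\in Q$, comparison with the density of $\mathcal{CN}(0,e^{\sigma_Q})$ yields
$$h(\tilde Y_j|\sigma_Q)\le\log\pi+\mathbb E\sigma_Q+\mathbb E\Big[e^{-\sigma_Q}\Big(1+\sum_ig_{ij}|X_i-\tilde X_i|^2\Big)\Big].$$
The cross terms vanish because the phases are independent, have mean zero, and are independent of $(X,\hat X)$.

Sum this over $j\in A'\cap Q$ and average over $A'$. By Lemma 2(b) and the definition of $\sigma_Q$, the last terms contribute at most $b$ in total. Summing over the boxes and subtracting the noise entropy $bM\log(\pi e)$ gives
$$\mathbb E_{A'}\,I(X;Y_{A'}|\hat X,V,H)\le b\sum_Q\mathbb E\sigma_Q .$$
By (8) and (10)–(12), the left side of (6) is at most $\Psi+bM(\Lambda+2)+CM\Xi$. Applying (7) completes the proof. ∎

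We now prove the lower bounds in Theorem 1. Fix a scheme. For a set $A$ of nodes, let $F_A(t)$ consist of $\Omega$, $H^{t-1}$, $Y_A^{t-1}$, and the gradients of the nodes in $A$ and of their neighbors. For sets $A$ and $B$ of nodes, define
$$\Gamma(B|A)=\frac1T\sum_{t=1}^TI\big(X(t);Y_B(t)\,\big|\,F_A(t),H(t)\big).$$
Each summand equals $h(Y_B(t)|F_A(t),H(t))-|B|\log(\pi e)$.

Fix values $A$ and $A'$ of $A_b$ and $A'_b$, and put $B=A\cup A'$. Let $U$ consist of the gradients of the neighbors of $A'$. Let $U_0$ consist of $\Omega$ and the gradients of $B$ and of the neighbors of $A$. By the spacing of the cells, $U$ is independent of $U_0$ and contains at least $bMdk$ uniform bits.

The decoders in $A'$ recover $U$ from $(U_0,Y_B^T,H^T)$ with error probability at most $P_e$. Fano's inequality and the independence of $H(t)$ from the gradients and the past give
$$\begin{aligned}
(1-P_e)\,bMdk\log2-\log2&\le I(U;Y_B^T,H^T|U_0)\\
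&=\sum_t\Big[h\big(Y_B(t)|U_0,Y_B^{t-1},H^t\big)-h\big(Y_B(t)|F_B(t),H(t)\big)\Big]\\
&\le T\big[\Gamma(A|A)+\Gamma(A'|A)-\Gamma(B|B)\big].
\end{aligned}\tag{13}$$
In the last step we reduced the first conditioning to $(F_A(t),H(t))$ and split $Y_B$ into $Y_A$ and $Y_{A'}$.

Let $a_b=\mathbb E\,\Gamma(A_b|A_b)/(bM)$. A separated receiver has all incoming gains at most $\gamma n^{\alpha/2}$, so the Gaussian entropy bound gives
$$0\le a_b\le\log(1+\gamma n^{1+\alpha/2})\le C\log n.\tag{14}$$

Apply Lemma 4 in every slot with $F=F_A(t)$. By the power constraint, the time average of $\Xi$ is at most $\log(2n)$. Average (13) over the groups and divide by $bM$. For $\log n\le b\le K/2$, this gives
$$(1-P_e)\,dk\log2-\log2\le T\,[\,2a_b-2a_{2b}+\Lambda+C\,].\tag{15}$$

Let $b_0=\lceil\log n\rceil$ and $J=\lfloor\log_2(K/b_0)\rfloor$. Average (15) over $b=b_0,2b_0,\dots,2^{J-1}b_0$. The differences telescope, and (14) bounds their sum. Dividing by $k$ and letting $k\to\infty$ and $P_e\to0$, we obtain
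$$\delta^*\ge\frac{(1-o(1))\,\Delta\log2}{\Lambda+C+C(\log n)/J}.$$

If $\alpha=2$, then $J\ge c\log n$ and the denominator is bounded. If $\alpha>2$, then $J\ge c\sqrt{\log n}$ and the denominator is $(\frac\alpha2-1)\log\Delta+O(\sqrt{\log n})$. This proves both lower bounds.

## VI. Achievable Scheme

Let $S=\lceil\log^3n\rceil$. Using a Reed–Solomon code, encode each gradient into $S$ *shares* of $k/(S-2)$ bits, any $S-2$ of which determine it. The scheme first routes the shares to sparse sets of helpers. It then runs $S$ rounds, in each of which one set of helpers transmits.

To handle the boundary of the disk, we use the map of [15] from $[-1,1]^2$ onto the unit disk. On the triangle $|y|\le x$, it sends $(x,y)$ to the point with radius $x$ and angle $\pi y/(4x)$, and it extends by quarter turns. Its Jacobian is $\pi/4$ and its derivative is bounded. Since both domains are convex, it is bi-Lipschitz.

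Choose a multiple $m$ of $S$ with $m=(1+o(1))\sqrt n/\log n$. The images of the squares of the $m\times m$ grid are *tiles*. By Lemma 1, each tile contains $(1+o(1))\log^2n$ nodes, one of which we call its *leader*.

Group the tiles into $S\times S$ *patches*. Each patch has area $1/\nu$, where $\nu=m^2/(\pi S^2)$, and diameter at most $s=CS/m$. For $l\in\{0,\dots,S-1\}$, the *helper* of a patch in round $l$ is the leader in its bottom row whose column index is congruent to $l$ modulo $S$.

**Lemma 5.** *As $k\to\infty$, $O(k\Delta/\log^2n)$ slots suffice to give every helper of every round $l$ the $l$th share of every node within distance $2r$ of it, with vanishing error probability.*

*Proof.* Time-share among the 16 classes of tiles given by their indices modulo 4. In each active tile, one node sends a Gaussian codeword to a node in the same tile or an adjacent tile. No intended receiver transmits at that time.

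The received signal power is at least $cm^\alpha$. There are at most $8j$ active tiles at grid distance $4j$ from the sender's tile, and they are at least $cj/m$ from the receiver. The interference power is therefore at most
$$Cm^\alpha\sum_{j\le m}j^{1-\alpha}\le Cm^\alpha\log n .$$
So each tile can send $c/\log n$ bits per slot, divided in any way among such hops.

Choose $m_0=\lceil Crm\rceil$ so that nodes within distance $2r$ have tile indices differing by at most $m_0$. Each gradient goes to its tile leader, and then travels up to $m_0$ tiles in both directions along that row. Every leader on this route computes the share corresponding to its column and forwards it up to $m_0$ tiles in both directions along the column. All required helpers are reached.

A tile forwards $O(m_0\log^2n)$ whole gradients and $O(m_0^2\log^2n)=O(\Delta)$ shares. Its load is thus
$$O\big(k\sqrt\Delta\log n+k\Delta/S\big)=O(k\Delta/S)$$
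bits. We cut the gradients into many pieces, encode each piece separately, and pipeline them. Route lengths do not depend on $k$, so filling the pipeline takes a vanishing fraction of the time. The total is $O(k\Delta(\log n)/S)$ slots. ∎

Next put $a=r/\log n$ and $w=a/(2S)$. Note that $s=n^{-1/2+o(1)}$ and $w=n^{-\beta+o(1)}$.

**Lemma 6.** *Uniformly over the rounds and over the nodes $j$ that are not helpers in the round,*
$$\frac{\sum_{i:D_{ij}<w}g_{ij}}{1+\sum_{i:D_{ij}\ge w}g_{ij}}\ge\begin{cases}\dfrac{1-2\beta}{2\beta}-o(1),&\alpha=2,\\[2mm]\Delta^{\alpha/2-1-o(1)},&\alpha>2,\end{cases}\tag{16}$$
*where both sums run over the helpers of the round.*

*Proof.* Let $\theta(t)$ be the angular measure of the part of the circle of radius $t$ about $u_j$ that lies in the unit disk. By convexity, $\theta$ is nonincreasing. Moreover, $\theta_0=\theta(w-s)\ge\pi/2$.

Each patch has area $1/\nu$ and contains one helper, which is within distance $s$ of all its points. Hence
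$$\sum_{D_{ij}<w}g_{ij}\ge\gamma\nu\theta_0\int_0^{w-s}\frac{t\,dt}{(t+s)^\alpha},\qquad \sum_{D_{ij}\ge w}g_{ij}\le\gamma\nu\theta_0\int_{w-s}^2\frac{t\,dt}{(t-s)^\alpha}.$$
For $\alpha=2$, the integrals are $(\frac12-\beta+o(1))\log n$ and $(\beta+o(1))\log n$. For $\alpha>2$, the first is at least $cs^{2-\alpha}$ and the second is at most $Cw^{2-\alpha}$. Since $\nu\to\infty$, the noise term is negligible against the second bound, and (16) follows. ∎

We can now describe round $l$. Cut the plane into square *zones* of side $a$, using the grid shifted by $(la/S,la/S)$. The *bundle* of a zone consists of the $l$th shares of all nodes within distance $r+a$ of its center. It includes a share from every neighbor of every node in the zone. By Lemma 1, it has at most $(1+o(1))\Delta k/(S-2)$ bits. By Lemma 5, every helper in the zone knows it, because $r+2a\le2r$.

Each helper encodes its zone's bundle with its own independent $\mathcal{CN}(0,1)$ random codebook, and all helpers transmit together. Helpers already know their bundles, so they need not listen.

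Consider any other node at distance at least $w$ from all grid lines. For any fixed phases, the combined codewords from its zone form an i.i.d. Gaussian codebook, whose power is the sum of the corresponding gains. The other zones contribute independent Gaussian noise. All helpers closer than $w$ belong to the node's zone, so its SINR is at least the left side of (16). By the Gaussian coding theorem, it decodes its bundle at a rate, in bits per slot, of
$$R_n=\begin{cases}\log_2\frac1{2\beta}-o(1),&\alpha=2,\\ (\frac\alpha2-1-o(1))\log_2\Delta,&\alpha>2.\end{cases}$$

Over all rounds, the vertical grid lines have spacing $a/S=2w$, and each line belongs to exactly one round. A node is therefore closer than $w$ to a vertical line in at most one round. The same holds for horizontal lines. Every node thus obtains at least $S-2$ shares from each neighbor and recovers all its neighbors' gradients.

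For fixed $n$, the total error probability vanishes as $k\to\infty$. Adding the two phases gives
$$\delta^*\le O\Big(\frac{\Delta}{\log^2n}\Big)+\frac{S}{S-2}\cdot\frac{(1+o(1))\Delta}{R_n}=(1+o(1))\frac{\Delta}{R_n},$$
which completes the proof of Theorem 1. ∎

## Appendix A: Proof of Lemma 1

Part 1 follows from the Chernoff bound with relative deviation $(\log n)^{-1/4}$ and a union bound. Part 2 follows in the same way after conditioning on the position of the node. Here we use that the boxes stay at least $1-1/\sqrt2$ from the boundary.

For part 3, fix a cell and condition on which nodes lie in the concentric square of side $2r$. By part 1, we may assume that their number $N$ lies between $\Delta$ and $2\Delta$. They are independent and uniform in that square, and only they can affect whether a node in the cell is separated. Each lies in the cell and is separated with probability at least
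$$\tfrac14\Big(1-\frac{\pi}{4\Delta}\Big)^N\ge c .$$

A disk of radius $n^{-1/2}$ contains at most nine points whose mutual distances exceed $n^{-1/2}$. Moving one node therefore changes the number of separated nodes in the cell by at most 20. By the bounded-differences inequality [16], this number falls below half its mean with probability at most $e^{-c\Delta}$. A union bound over the cells finishes the proof. ∎

## Appendix B: Proof of Lemma 3

The characteristic function of $H_i$ at $\xi\in\mathbb C$ is the Bessel function $J_0(|\xi|)$. We have $J_0(t)=1-t^2/4+O(t^4)$ near zero, $|J_0(t)|<1$ for $t>0$, and $J_0(t)=O(t^{-1/2})$ at infinity. Hence $|J_0(t)|\le(1+ct^2)^{-1/4}$ for an absolute constant $c>0$.

Let $\xi\sim\mathcal{CN}(0,4)$, whose characteristic function at $y$ is $e^{-|y|^2}$. Exchanging expectations gives
$$\mathbb E\exp\Big(-\Big|z+\sum_ia_iH_i\Big|^2\Big)\le\mathbb E\prod_i\big(1+c|a_i|^2|\xi|^2\big)^{-1/4}.$$

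Sort the $|a_i|$ in decreasing order and split the indices into residue classes modulo 8. In each class, the sum of the $|a_i|^2$ is at least $|a_8|^2+|a_{16}|^2+\dots\ge\tau/8$. Applying $\prod(1+x_i)\ge1+\sum x_i$ within each class bounds the product by $(1+c\tau|\xi|^2/8)^{-2}$.

The density of $|\xi|^2$ is at most $1/4$. The expectation is therefore at most $\min\{1,2/(c\tau)\}\le C/(1+\tau)$. ∎

## References

[1] N. Naderializadeh, "On the communication latency of wireless decentralized learning," arXiv:2002.04069, 2020.

[2] O. Goussevskaia, T. Moscibroda, and R. Wattenhofer, "Local broadcasting in the physical interference model," in *Proc. DialM-POMC*, 2008.

[3] M. M. Halldórsson and P. Mitra, "Towards tight bounds for local broadcasting," arXiv:1207.1836, 2012.

[4] A. Özgür, O. Lévêque, and D. N. C. Tse, "Hierarchical cooperation achieves optimal capacity scaling in ad hoc networks," *IEEE Trans. Inf. Theory*, vol. 53, no. 10, 2007.

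[5] U. Niesen, "Interference alignment in dense wireless networks," arXiv:0912.0868, 2009.

[6] U. Niesen, P. Gupta, and D. Shah, "The balanced unicast and multicast capacity regions of large wireless networks," arXiv:0809.1344, 2008.

[7] A. Lozano, R. W. Heath Jr., and J. G. Andrews, "Fundamental limits of cooperation," arXiv:1204.0011, 2012.

[8] M. A. Maddah-Ali and D. Tse, "Completely stale transmitter channel state information is still very useful," arXiv:1010.1499, 2010.

[9] A. Vahid, M. A. Maddah-Ali, and A. S. Avestimehr, "Approximate capacity region of the two-user MISO broadcast channels with delayed CSIT," arXiv:1405.1143, 2014.

[10] A. Gholami Davoodi and S. A. Jafar, "Aligned image sets under channel uncertainty: Settling a conjecture by Lapidoth, Shamai and Wigger on the collapse of degrees of freedom under finite precision CSIT," arXiv:1403.1541, 2014.

[11] P. Gupta and P. R. Kumar, "The capacity of wireless networks," *IEEE Trans. Inf. Theory*, vol. 46, no. 2, 2000.

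[12] A. Khisti, U. Erez, and G. Wornell, "Fundamental limits and scaling behavior of cooperative multicasting in wireless networks," arXiv:cs/0512087, 2005.

[13] B. Nazer, M. Gastpar, S. A. Jafar, and S. Vishwanath, "Ergodic interference alignment," *IEEE Trans. Inf. Theory*, vol. 58, no. 10, 2012.

[14] R. E. Blahut, "Computation of channel capacity and rate-distortion functions," *IEEE Trans. Inf. Theory*, vol. 18, no. 4, 1972.

[15] P. Shirley and K. Chiu, "A low distortion map between disk and square," *Journal of Graphics Tools*, vol. 2, no. 3, 1997.

[16] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, Cambridge University Press, 1989.
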